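# CONDITIONAL COVERAGE AFTER $C_p$-SELECTION: THE CRITICAL NUMBER OF INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X$ has a $N(\xi,I)$ distribution in $n$ dimensions, the variance being known. The $C_p$ criterion chooses which components of $X$ to retain, subject to their indices forming at most $m$ intervals. For fixed $m$, Beran (1996) found confidence balls for $\xi$ whose geometrical loss tends to twice the square root of the smallest candidate risk. This paper determines when that performance survives if coverage must hold conditionally on the selected set. Uniformly over signals with $n^{-1}|\xi|^2$ bounded, it does so if and only if $m=o(n^{1/2}/\log n)$. Necessity is proved for confidence sets of any center and shape. From this threshold up to $m=n^{1-\gamma}$, for any fixed $\gamma>0$, the best possible worst-case geometrical loss has order $mn^{-1/2}\log n$ in probability. A ball centered at the $C_p$-estimator attains these bounds and has conditional coverage for every $n$. For unrestricted signals, two intervals already force a worst-case geometrical loss of order $n^{1/2}$.

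*Key words and phrases:* Variable-selection, conditional coverage, geometrical loss, lower bound, Gaussian surface area.

## 1. Introduction

Suppose that we observe $X=\xi+Z$, where $\xi\in R^n$ is unknown and $Z$ is standard normal. For $A\subset\{1,\dots,n\}$, let $X_A$ agree with $X$ on $A$ and vanish elsewhere. Among all unions of at most $m$ intervals, the criterion of Mallows (1973) selects a set $\hat A$, and so an estimator $X_{\hat A}$. Beran (1996) built confidence balls around this estimator and judged them by the geometrical loss

$$GL(C,\xi)=n^{-1/2}\sup_{t\in C}|t-\xi|. \tag{1.1}$$

He fixed $m$ and assumed that the signal has a finite limiting energy profile with a unique best candidate. His balls then have asymptotic coverage probability at least $\alpha$, and their geometrical loss converges to twice the square root of that candidate's risk.

This coverage probability averages over all values of $\hat A$. Beran contrasted his approach with that of Pötscher (1991, 1995), who worked with distributions conditional on the selected model, in fixed dimension. Conditional coverage has since become a standard requirement (Fithian *et al.* (2014), Lee *et al.* (2016), Neufeld *et al.* (2026)). Can the geometrical loss of the first approach be combined with the guarantee of the second?

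The answer depends on

$$\kappa_n=n^{-1/2}\,m\log n. \tag{1.2}$$

Let $n^{-1}|\xi|^2$ be bounded. If $\kappa_n\to0$, conditional coverage costs nothing to first order. Otherwise no conditionally valid confidence set matches Beran's limit uniformly. Conditioning is the cause of this failure, because unconditional coverage is compatible with that limit for all $m=o(n/\log n)$.

Here is the mechanism. Each endpoint of $\hat A$ has rivals on about $\log n$ distance scales. For suitable signals, the closest of these $m\log n$ contests leaves $X$ at distance about $1/(m\log n)$ from the boundary of the selection event. Given the selection, a mean lying about $m\log n$ beyond that boundary produces similar data. Such means must be covered too.

Unconditional confidence balls were studied by Li (1989), Beran and Dümbgen (1998) and Baraud (2004). The lower bound found by Li has order $n^{-1/4}$ on the scale (1.1). The conditional results closest to ours concern scalar targets. Kivaranovic and Leeb (2021) showed that polyhedral confidence intervals can grow like the reciprocal distance to the truncation boundary, which makes their expected length infinite. Hoff and Tokdar (2025) proved infinite expected length for every procedure with constant selective coverage of a winning normal mean. The preprint arXiv:2612.41785 treats a scalar target in high-dimensional regression and sums coverage inequalities over shifted means, a device akin to our Lemma 4.1. Jewell *et al.* (2022) give conditional tests after segmentation. The present paper concerns the whole mean vector and finds the size of search at which conditioning begins to matter.

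Section 2 states the lower bounds. Section 3 gives matching upper bounds and the threshold theorem. Proofs are in Section 4. Unlike Beran, we take the variance as known. We do not treat randomized selection (Tian and Taylor (2018)), which changes $\hat A$ itself.

## 2. Lower bounds on geometrical loss

### 2.1 *Conditional coverage*

An interval is a set of consecutive indices. The *components* of $A$ are its maximal intervals, $N(A)$ is their number, and $\#A$ is the cardinality of $A$. For $1\le m\le n$, let $\mathcal S(m)=\{A:N(A)\le m\}$. This class has at most $(n+1)^{2m}$ members. The value of $m$ may depend on $n$. Put

$$Q_A(x)=\sum_{i\in A}(x_i^2-2). \tag{2.1}$$

The loss of $X_A$ is $L(A)=n^{-1}|X_A-\xi|^2$, and its $C_p$ estimate is

$$\hat L(A)=n^{-1}\{|X_{A^c}|^2+2\#A-n\}=n^{-1}\{|X|^2-n-Q_A(X)\}. \tag{2.2}$$

Thus $\hat A$ is the almost surely unique maximizer of $Q_A(X)$ over $\mathcal S(m)$. The smallest candidate risk is

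$$\rho_n(\xi)=n^{-1}\min_{A\in\mathcal S(m)}\{\#A+|\xi_{A^c}|^2\}\le\min\{1,\,n^{-1}|\xi|^2\}. \tag{2.3}$$

Fix $0<\alpha<1$. Confidence sets are assumed to have Borel graphs, and the empty set has geometrical loss zero. We say that $C$ has *conditional level* $\alpha$ *at* $\xi$ if

$$P_\xi[C\ni\xi,\ \hat A=A]\ge\alpha P_\xi[\hat A=A]\qquad\text{for every }A\in\mathcal S(m). \tag{2.4}$$

It is *conditionally valid* if (2.4) holds at every $\xi\in R^n$.

### 2.2 *The bounds*

The main lower bound uses (2.4) only in a neighborhood of one signal.

**THEOREM 2.1.** *Fix $0<\gamma<1/2$ and suppose that $n^\gamma\le m\le n^{1-\gamma}$. There exist signals $\xi_n\in\{0,1,2^{1/2}\}^n$ with $|\xi_n|^2=o(n)$, and a constant $K$ depending only on $\gamma$, with the following property. Let $r_n\ge n^{\gamma-1/2}$ and $r_n/\kappa_n\to u\in[0,\infty)$. If $C_n$ has conditional level $\alpha$ at every mean within distance $4n^{1/2}r_n$ of $\xi_n$, then*

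$$\liminf_{n\to\infty}P_{\xi_n}[GL(C_n,\xi_n)\ge r_n]\ \ge\ \max\Big\{\alpha-Ku^{1/2},\ \frac{\alpha^2}{1+Ku}\Big\}. \tag{2.5}$$

Although $\rho_n(\xi_n)\to0$, the geometrical loss exceeds a small multiple of $\kappa_n$ with probability nearly $\alpha$. No probability above $\alpha$ can be asserted in general, since a valid set may be empty with probability $1-\alpha$.

The second bound lacks the logarithm but holds for every $m$, in finite samples, at the zero signal.

**THEOREM 2.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $1\le m\le n$ and $D\ge1$. If $C$ has conditional level $\alpha$ at every mean of norm $D$, then*

$$P_0[GL(C,0)\ge n^{-1/2}D]\ge c\,\alpha^2\min\{1,m/D\}. \tag{2.6}$$

Integrating over $D$ shows that every conditionally valid set has infinite expected geometrical loss at $\xi=0$. Upper bounds must therefore be stated in probability. The next example shows that they also depend on the size of the signal.

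*Example.* Take $m=2$. Let $\xi_i=0$ for even $i<n$ and $\xi_i=3(\log n)^{1/2}$ otherwise, so that $n^{-1}|\xi|^2=O(\log n)$. For $0<u\le1/6$, all conditionally valid sets satisfy

$$\liminf_{n\to\infty}P_\xi[GL(C_n,\xi)\ge un^{1/2}]\ge\alpha-12u. \tag{2.7}$$

## 3. Confidence balls that attain the bounds

### 3.1 *Construction*

Let $\Omega_A$ be the open set of points $x$ at which $A$ is the only maximizer of $Q_\cdot(x)$ over $\mathcal S(m)$. The *margin* $\delta$ is the Euclidean distance from $X$ to the complement of $\Omega_{\hat A}$. Define

$$d_A(z)=z+[\,n\hat L(A)+(2n)^{1/2}z+2z^2\,]_+^{1/2} \tag{3.1}$$

and

$$\hat z=\frac a\delta+b,\qquad a=\log\frac2{1-\alpha},\qquad b=\Big(2\log\frac4{1-\alpha}\Big)^{1/2}. \tag{3.2}$$

Let $C_n^*$ be the closed ball with center $X_{\hat A}$ and radius $d_{\hat A}(\hat z)$. It resembles Beran's ball, with $\hat z$ in the role of the normal quantile. Its validity is a short consequence of Gaussian isoperimetry.

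**PROPOSITION 3.1.** *The ball $C_n^*$ is conditionally valid for all $n$ and $m$.*

### 3.2 *Geometrical loss*

The main work is to bound the margin, which is a minimum over as many as $(n+1)^{2m}$ competitors.

**THEOREM 3.1.** (a) *For all $n$, $m$, $\xi$ and $r>0$, we have $P_\xi[\delta<r]\le2nr$. Moreover, $GL(C_n^*,\xi)=O_p(n^{1/2})$ uniformly in $m$ and $\xi$.*

(b) *Fix $B>0$ and $0<\gamma<1$. There is a constant $K$ such that, uniformly over $|\xi|^2\le Bn$, $m\le n^{1-\gamma}$ and $r>0$,*

$$P_\xi[\delta\le r]\le Kr\,m\log n+o(1). \tag{3.3}$$

*Uniformly over the same $\xi$ and $m$,*

$$GL(C_n^*,\xi)=2\rho_n^{1/2}(\xi)+O_p(\kappa_n^{1/2}+\kappa_n). \tag{3.4}$$

No uniqueness of the best candidate is assumed. Combining the upper and lower bounds gives the threshold.

**THEOREM 3.2.** *Fix $B>0$ and let $1\le m=m_n\le n$. Conditionally valid sets $C_n$ satisfying*

$$\lim_{n\to\infty}\ \sup_{|\xi|^2\le Bn}P_\xi[GL(C_n,\xi)>2\rho_n^{1/2}(\xi)+\epsilon]=0\qquad\text{for every }\epsilon>0 \tag{3.5}$$

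*exist if and only if $m=o(n^{1/2}/\log n)$. The same equivalence holds if* (2.4) *is required only for $|\xi|^2\le Bn$.*

When $\kappa_n$ is bounded away from zero and $m\le n^{1-\gamma}$, Theorems 2.1 and 3.1(b) identify $\kappa_n$ as the optimal worst-case order over $|\xi|^2\le Bn$. When $m$ is proportional to $n$, Theorems 2.2 and 3.1(a) give the order $n^{1/2}$. We do not determine the exact order between these two ranges. Nor do we claim that the remainder in (3.4) is sharp when $\kappa_n\to0$.

For comparison, replace $\hat z$ by $\{4m\log(n+1)-2\log(1-\alpha)\}^{1/2}$. A union bound applied to (4.10) below gives unconditional coverage at least $\alpha$. The last step in the proof of Theorem 3.1 then gives (3.5) whenever $m=o(n/\log n)$.

## 4. Proofs

The positive constants $c$ and $K$ may change from line to line. They depend at most on $B$ and $\gamma$.

Let $T=\sum_i[a_i(Z_i^2-1)+b_iZ_i]$ with $|a_i|\le1$, and put $v=\sum_i(2a_i^2+b_i^2)$. Direct calculation gives $\log Ee^{\lambda T}\le\lambda^2v/[2(1-2\lambda)]$ for $0<\lambda<1/2$. Hence, as in Laurent and Massart (2000),

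$$P[T>zv^{1/2}+z^2]\le e^{-z^2/2},\qquad z>0. \tag{4.1}$$

We also need two lemmas. The first underlies all the lower bounds.

**LEMMA 4.1.** *For each $A\in\mathcal S(m)$, let $\pi_A$ be a finite measure with bounded support in $\{\eta:|\eta|\ge D\}$. Suppose that $C$ has conditional level $\alpha$ at $\xi+\eta$ for every $\eta$ in these supports. Put $w=\int\exp(\eta'X)\,\pi_{\hat A}(d\eta)$. Then*

$$E_\xi\big[w\,1\{GL(C,\xi)\ge n^{-1/2}D\}\big]\ge\alpha E_\xi w. \tag{4.2}$$

PROOF. The density of $P_{\xi+\eta}$ with respect to $P_\xi$ is proportional to $\exp(\eta'X)$. So (2.4) at $\xi+\eta$ reads

$$E_\xi[e^{\eta'X}1\{C\ni\xi+\eta,\ \hat A=A\}]\ge\alpha E_\xi[e^{\eta'X}1\{\hat A=A\}].$$

If $C\ni\xi+\eta$, then $GL(C,\xi)\ge n^{-1/2}D$. Integrate with respect to $\pi_A$ and sum over $A$. ∎

Call an interval *pure* for $A$ if it lies in $A$ or in $A^c$. For $A,A'\in\mathcal S(m)$, call $A'$ a *neighbor* of $A$ if $A\Delta A'$ is either one pure interval, or the disjoint union of two pure intervals $I_1,I_2$ with $N(A\Delta I_1)\le m-1$.

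**LEMMA 4.2.** *If $A$ maximizes $Q_\cdot(y)$ over $\mathcal S(m)$ but is not the only maximizer, then some neighbor of $A$ is also a maximizer.*

PROOF. Extend the indicator of $A$ by zeros at $0$ and $n+1$. Then $2N(A)$ counts the changes in this indicator. Let $A'$ be another maximizer, and call the components of $A\setminus A'$ and of $A'\setminus A$ *pieces*.

Flipping a piece $I$ creates or removes one change at each of its ends. It therefore alters $N(A)$ by some $\Delta_I\in\{-1,0,1\}$. Where two pieces touch, both $A$ and $A'$ have a change. It follows that $N(A')-N(A)\ge\sum_I\Delta_I$, and that a piece with $\Delta_I=1$ touches no other.

If $N(A)<m$, let each piece form its own group. If $N(A)=m$, then $\sum\Delta_I\le0$. In that case pair each piece having $\Delta_I=1$ with a distinct piece having $\Delta_I=-1$, and leave the rest single. In both cases, flipping one group yields a neighbor of $A$. The resulting increments of $Q$ are nonpositive and sum to $Q_{A'}(y)-Q_A(y)=0$. Hence each is zero. ∎

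PROOF OF THEOREM 2.1. Put $D=n^{1/2}r_n\ge n^\gamma$ and $k=\lfloor n^{\gamma/5}\rfloor$. The signal $\xi_n$ begins with $m$ blocks of length $3k$ and vanishes afterwards. On the three thirds of each block it equals $2^{1/2}$, $1$ and $0$. The steps $X_i^2-2$ have means $1$, $0$ and $-1$ there. Clearly $|\xi_n|^2=3mk=o(n)$.

Let $U_j=Q_{(0,j]}(X)$, and let $t_p$ maximize $U_j$ over the indices $j$ of block $p$.

*Step 1: the blocks decouple.* Consider the event that $|Q_I(X)-EQ_I(X)|\le k/10$ for every interval of length at most $4k$. By (4.1), its complement has probability at most $2n^2e^{-ck}$. On this event, let $A$ maximize $Q_A(X)-(k/2)N(A)$ over all subsets.

Flipping a pure interval raises $N$ by at most one. Hence $A$ meets the first third of every block and contains no $k$ consecutive indices with zero signal. Each component is therefore shorter than $4k$ and meets at most one first third. Each component has $Q\ge k/2$, since otherwise it would be deleted, so it does meet a first third. Each gap between successive components has $Q\le-k/2$, since otherwise it would be filled, so no such gap lies inside a first third. Thus $A$ has one component for each block. Since $N(A)=m$, it follows that $A=\hat A$.

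Write the $p$-th component as $(s,t]$, and note that $t$ lies in block $p$. Let the next component begin at $s'+1$, with $s'=n$ if there is none. Let $j$ belong to block $p$.

- If $s\le j\le s'$, moving the endpoint $t$ to $j$ does not raise $N$. So $U_j\le U_t$.
- If $j<s$, then $(j,s]$ lies in the first third. So $U_j\le U_s+k/10<U_t$.
- If $j>s'$, then $(s',j]$ lies in the last third. So $U_j\le U_{s'}+k/10<U_t$.

The right endpoints of $\hat A$ are therefore $t_1,\dots,t_m$. Moreover, $\hat A$ omits every index of the $p$-th middle third that exceeds $t_p$.

*Step 2: counting near ties.* Let $S_\ell$ be a sum of $\ell$ independent copies of $(1+Z_1)^2-2$. By the local limit theorem (Feller (1971), Section XV.5), the density of $\ell^{-1/2}S_\ell$ converges uniformly to the $N(0,6)$ density. So there is an absolute constant $\ell_0$ such that

$$P[-\ell^{1/2}/D\le S_\ell\le0]\ge c/D,\qquad\ell\ge\ell_0. \tag{4.3}$$

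Let $\mathcal L$ be the set of even integers in $[\ell_0,k]$, and put $\theta_\ell=D\ell^{-1/2}$. Define

$$W_p=\sum_{\ell\in\mathcal L}\exp\{\theta_\ell Q_{(t_p,t_p+\ell]}(X)\}\,1\{(t_p,t_p+\ell]\text{ lies in the middle third of block }p\}. \tag{4.4}$$

The $W_p$ are independent and identically distributed, and every term is at most one.

Fix $\ell\in\mathcal L$. Consider a shortened block whose middle part has length $k-\ell$, and let $\tau$ locate its largest partial sum. We have $k\le\tau\le2k-\ell$ if all terminal segments of the first part have positive sums and all initial segments of the last part have negative sums. A random walk with positive drift stays positive forever with positive probability. Hence $P[k\le\tau\le2k-\ell]\ge c$.

For a fixed $j\in[k,2k-\ell]$, deleting $(j,j+\ell]$ from the first block leaves such a shortened block, independent of the deleted steps. If that block has $\tau=j$ and all partial sums of the deleted steps are negative, then $t_1=j$.

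Almost surely, a sequence of steps with negative total has a cyclic shift whose partial sums are all negative: start just after the largest partial sum. This is the classical cycle argument (Feller (1971), Section XII.6). By exchangeability and (4.3), the probability that the deleted steps have negative partial sums and total at least $-1/\theta_\ell$ is at least $c/(\ell D)$. Summing over $j$ and $\ell$ gives

$$EW_1\ge\frac cD\sum_{\ell\in\mathcal L}\frac1\ell\ge\frac{c\log n}D. \tag{4.5}$$

The diagonal terms of $W_1^2$ sum to at most $W_1$. For the other terms, note that a sum of two or more middle steps has density at most $1/2$, because this is true of every noncentral $\chi^2_2$ variable. Conditioning on $S_\ell$ shows that, for $\ell<\ell'$ in $\mathcal L$,

$$E\big[e^{\theta_\ell S_\ell+\theta_{\ell'}S_{\ell'}}1\{S_\ell\le0,\ S_{\ell'}\le0\}\big]\le(4\theta_\ell\theta_{\ell'})^{-1}\le k/D^2.$$

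There are at most $k$ relevant values of $t_1$ and at most $k^2$ ordered pairs of lengths. The off-diagonal terms thus contribute at most $k^4/D^2=o(1/D)$. For large $n$, it follows that $EW_1^2\le2EW_1$. So $W=\sum_pW_p$ satisfies

$$\mu:=EW\ge c\kappa_n/r_n,\qquad\operatorname{Var}W\le2\mu. \tag{4.6}$$

*Step 3: distant means.* For $A\in\mathcal S(m)$, let $\mathcal I(A)$ consist of the intervals $I=(t,t+\ell]$ that lie in a middle third and satisfy $t\in A$, $I\cap A=\emptyset$ and $\ell\in\mathcal L$. There are at most $n$ of them. Since $A\cup I\in\mathcal S(m)$, we have $|x_I|^2\le2\ell$ on $\Omega_A$.

Let $\pi_I$ be the law of a vector with independent $N(0,2\theta_\ell)$ coordinates on $I$ and zeros elsewhere. Put $R=\{\eta:D\le|\eta|\le4D\}$. Completing the square gives

$$e^{-2\ell\theta_\ell}\int_Re^{\eta'x}\pi_I(d\eta)=e^{\theta_\ell Q_I(x)}\,P\big[2\theta_\ell x_I+(2\theta_\ell)^{1/2}Z_I\in R\big]. \tag{4.7}$$

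If $\ell\le|x_I|^2\le2\ell$, then $2D\le|2\theta_\ell x_I|\le3D$. The last probability is then at least $1-P[\chi_k^2>D/2]\ge1-e^{-cD}$. If $|x_I|^2<\ell$, then $e^{\theta_\ell Q_I(x)}\le e^{-D}$. On $\Omega_A$, therefore, (4.7) differs from $e^{\theta_\ell Q_I(x)}$ by at most $e^{-cD}$.

Apply Lemma 4.1 with $\pi_A$ equal to the restriction to $R$ of $\sum_{I\in\mathcal I(A)}e^{-2\ell\theta_\ell}\pi_I$, where $\ell=\#I$. Both $w$ and $W$ lie in $[0,n]$. On the event of Step 1 they differ by at most $ne^{-cD}$. Hence $E|w-W|\to0$. With $\mathcal E=\{GL(C_n,\xi_n)\ge r_n\}$, we obtain

$$E[W1_{\mathcal E}]\ge\alpha\mu-o(1). \tag{4.8}$$

By (4.6) and the Cauchy–Schwarz inequality, the left side is at most $\mu P(\mathcal E)+(2\mu)^{1/2}$. It is also at most $\{(\mu^2+2\mu)P(\mathcal E)\}^{1/2}$. Since $\limsup\mu^{-1}\le Ku$, these two bounds yield (2.5). ∎

PROOF OF THEOREM 2.2. Let $F_i$ be the event that $i-1\in\hat A$ and $i\notin\hat A$. On $F_i$ we have $X_i^2\le2$. Put

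$$w=\sum_{i=2}^nw_i,\qquad w_i=1_{F_i}\exp\{D(X_i-2^{1/2})\}\le1. \tag{4.9}$$

This has the form required by Lemma 4.1, with $\pi_A$ supported on coordinate vectors of length $D$.

Delete coordinate $i$, and let $A'$ be the set selected from the remaining $n-1$ observations. Suppose that a component of $A'$ ends at $i-1$ and that $X_i^2<2$. Deleting $i$ from any candidate neither raises its number of components nor lowers its score. So $\hat A$ is obtained from $A'$ by inserting an omitted index at $i$, and $F_i$ occurs. The law of $A'$ does not depend on $i$. Summing over $i$ gives $Ew\ge(c/D)\,EN(A')$.

If $N(A')<m$, every single-index flip is allowed, so $A'$ is the set of all indices with $X_j^2>2$. Let $N_0$ be the number of components of that set. Then $N(A')\ge\min(m,N_0)\ge mN_0/n$ and $EN_0\ge cn$. Thus $Ew\ge cm/D$.

For $i\ne j$, condition on the other coordinates and on $X_i^2,X_j^2\le2$. The indicator of $F_i\cap F_j$ is a nonincreasing function of $|X_i|$ and of $|X_j|$, because shrinking an omitted coordinate does not change $\hat A$. Averaging over signs turns each exponential in (4.9) into an increasing function of the absolute value, with conditional mean at most $K/D$. Chebyshev's association inequality, applied in each variable, gives

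$$Ew_iw_j\le(K/D)^2P(F_i\cap F_j).$$

At most $m$ of the events $F_i$ occur. Therefore $Ew^2\le Ew+(Km/D)^2$. By (4.2) and the Cauchy–Schwarz inequality, the probability in (2.6) is at least $\alpha^2(Ew)^2/Ew^2$. This proves the theorem. ∎

PROOF OF (2.7). Let $M$ be the smallest $|X_i|$ among indices with zero signal. With probability tending to one, $M<2^{1/2}$ and all coordinates with nonzero signal exceed $3$. An interval containing $j\ge1$ of the latter then has $Q\ge7j-2(j+1)>0$, so it cannot be a component of $\hat A^c$. In that case $\hat A$ omits exactly one index.

Put $D=un$. Let $w=\exp(DX_i)$ if $\hat A^c=\{i\}$ for some $i$, and $w=0$ otherwise. Whenever $\hat A^c=\{i\}$, we have $|X_i|\le M$. Since $P[|Z_1|>s]\le\exp\{-(2/\pi)^{1/2}s\}$, we have $P[M>s]\le e^{-ns/3}$ for large $n$. Hence

$$E|w-1|\le Ee^{DM}-1+o(1)\le6u+o(1).$$

By Lemma 4.1, the probability in (2.7) is at least $\alpha-2E|w-1|$. ∎

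PROOF OF PROPOSITION 3.1. For fixed $A$,

$$n[L(A)-\hat L(A)]=\sum_{i\in A}(Z_i^2-1)-\sum_{i\notin A}(Z_i^2-1+2\xi_iZ_i).$$

Apply (4.1) and use $|\xi_{A^c}|^2\le nL(A)$. Outside an event of probability $e^{-z^2/2}$,

$$nL(A)\le n\hat L(A)+(2n)^{1/2}z+2z\{nL(A)\}^{1/2}+z^2.$$

Solving this quadratic inequality gives

$$P_\xi[\,|X_A-\xi|>d_A(z)]\le e^{-z^2/2}. \tag{4.10}$$

The function $d_A$ is increasing. If $P_\xi(\Omega_A)\ge1/2$, the conditional noncoverage probability is thus at most $2e^{-b^2/2}=(1-\alpha)/2$.

Otherwise write $P_\xi(\Omega_A)=\Phi(-\lambda)$ with $\lambda>0$, ignoring null cells. The Gaussian isoperimetric inequality (Borell (1975)) states that the $r$-neighborhood of a set of probability $\Phi(s)$ has probability at least $\Phi(s+r)$. The $r$-neighborhood of $\Omega_A\cap\{\delta>r\}$ lies in $\Omega_A$. Therefore

$$P_\xi[\delta>a/\lambda\mid\Omega_A]\le\Phi(-\lambda-a/\lambda)/\Phi(-\lambda)\le e^{-a}=(1-\alpha)/2.$$

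When $\delta\le a/\lambda$, we have $\hat z\ge\lambda+b$. Since $\Phi(-\lambda)\ge\frac12e^{-\lambda^2/2-\lambda}$ and $b\ge1$, inequality (4.10) bounds the remaining conditional noncoverage by

$$e^{-(\lambda+b)^2/2}/\Phi(-\lambda)\le2e^{-b^2/2}=(1-\alpha)/2.\qquad∎$$

PROOF OF THEOREM 3.1(a). We may assume that $r\le1/2$. For $x\in\Omega_A$ with $\min_i|x_i|>r$, define $\psi(x)$ by increasing $|x_i|$ by $r$ on $A$ and decreasing it by $r$ off $A$, keeping all signs. Any $y$ within distance $r$ of $\psi(x)$ has $|y_i|\ge|x_i|$ on $A$ and $|y_i|\le|x_i|$ off $A$. Hence $y\in\Omega_A$, and the margin at $\psi(x)$ is at least $r$.

Within each intersection of a cell $\Omega_A$ and an orthant, $\psi$ is a translation into the same intersection. It is therefore injective and preserves Lebesgue measure. Changing variables,

$$P_\xi[\delta\ge r]\ge E\Big[1\{\min_i|X_i|>r\}\exp\Big(-r\sum_i|Z_i|-\frac{nr^2}2\Big)\Big]\ge1-1.6nr-\frac{nr^2}2\ge1-2nr.$$

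Thus $\hat z=O_p(n)$. Comparison with the full index set gives $\hat L(\hat A)\le1$, whence $|X_{\hat A}-\xi|\le|Z|+(2n)^{1/2}$. The bound on geometrical loss follows from (3.1). ∎

PROOF OF THEOREM 3.1(b). In proving (3.3), we may assume that $r\le1/\log n\le1/2$. Let $f$ be the density of $X$ and put $\omega(I)=\#I+|\xi_I|^2$.

*Step 1: a regular set.* Let $H=K_1\log n$ and $h=\lceil c_1\log n\rceil$, with $K_1$ large and $c_1$ small. Let $G$ consist of the points $y$ with the following properties.

G1. Every interval $I$ satisfies $\big|\sum_{i\in I}[y_i(y_i-\xi_i)-1]\big|\le K\{(\omega(I)\log n)^{1/2}+\log n\}$.

G2. Every interval with $\omega(I)\ge H$ has $|y_I|^2\ge\omega(I)/2$. Every interval with $\#I\ge h/2$ has $|y_I|\ge1$.

G3. There are $2m$ disjoint intervals, each containing one subinterval with $Q(y)\ge h$ and another with $Q(y)\le-h$.

We claim that, with probability tending to one uniformly, $G$ contains the closed ball of radius $1/2$ about $X$.

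By (4.1) with $z^2=6\log n$ and a union bound, G1 holds at $X$, and the same bound holds for $\big||X_I|^2-\omega(I)\big|$. Moving $X$ by at most $1/2$ changes $|X_I|$ by at most $1/2$. It changes the sum in G1 by at most $|X_I|+|\xi_I|+1$. This gives G1 and the first half of G2 throughout the ball.

For an interval of length $j=\lceil h/2\rceil$, a volume bound gives $P[|X_I|\le2]\le(K/j)^{j/2}=o(1/n)$. This gives the second half of G2.

For G3, take $\lfloor n/(2h)\rfloor$ disjoint intervals of length $2h$. At least half of them have $|\xi_I|^2\le6Bh$. On each of these, consider the event that $|X_i|\le1/2$ throughout the first half and $5/2\le X_i\le7/2$ throughout the second. Its probability is at least $e^{-Kh}\ge n^{-\gamma/2}$ when $c_1$ is small. These events are independent, and the expected number that occur is at least $cn^{1-\gamma/2}/h$, which is of larger order than $m$. So at least $2m$ occur with probability tending to one, and then G3 holds throughout the ball.

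*Step 2: ties in $G$.* For $A\ne A'$ in $\mathcal S(m)$, let $F(A,A')$ be the set of points where both are maximizers, and write $J=A\Delta A'$. Define the nonincreasing function $g$ by $g(x)=1$ for $x\le2H$ and $g(x)=x^{-1/2}$ for $x>2H$. If $A'$ is a neighbor of $A$ and $y\in F(A,A')\cap G$, then

$$|y_J|\ge1\qquad\text{and}\qquad g(\omega(J))\,|y_J|\ge1/2. \tag{4.11}$$

To see the first inequality, suppose first that $J$ is one pure interval. The tie then forces $|y_J|^2=2\#J$.

Otherwise $A\Delta I_1$ has at most $m-1$ components, so one of the intervals in G3 is pure for $A\Delta I_1$. Flipping a suitable subinterval of it gives a member of $\mathcal S(m)$ whose score exceeds that of $A\Delta I_1$ by at least $h$. Because $A$ is a maximizer, $|Q_{I_1}(y)|\ge h$. Hence $|y_{I_1}|^2\ge h$ or $\#I_1\ge h/2$. In either case $|y_{I_1}|\ge1$.

The second inequality needs proof only when $\omega(J)>2H$. Then one of the at most two intervals forming $J$ has $\omega\ge\omega(J)/2$, and G2 gives $|y_J|^2\ge\omega(J)/4$.

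*Step 3: from margin to surface area.* Suppose that $X\in\Omega_A$, that $\delta\le r$, and that $G$ contains the ball of Step 1. Let $y$ be a nearest point to $X$ outside $\Omega_A$. By Lemma 4.2, $y\in F(A,A')\cap G$ for some neighbor $A'$.

Put $q=Q_A-Q_{A'}$. Let $\Gamma$ be the diagonal matrix with entries $1$ on $A\setminus A'$, $-1$ on $A'\setminus A$ and $0$ elsewhere. The unit normal to $\{q=0\}$ at $y$ is $\nu(y)=\Gamma y/|y_J|$. Since $q$ is positive on the open ball of radius $\delta$ about $X$ and vanishes at $y$, we have $X=y+\delta\nu(y)$.

The derivative of $\nu$ along the surface is the compression of $\Gamma/|y_J|$ to the tangent space. By (4.11), its eigenvalues lie in $[-1,1]$. Their sum is at most $(\operatorname{tr}\Gamma+1)/|y_J|$. For $0<s\le r$, the Jacobian of $(y,s)\mapsto y+s\nu(y)$, multiplied by $f(y+s\nu(y))/f(y)$, is therefore at most

$$\exp\Big\{\frac s{|y_J|}\Big(1-\sum_{i\in J}\Gamma_{ii}[y_i(y_i-\xi_i)-1]\Big)\Big\}\le e^{Ks\log n}\le K.$$

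Here we used G1 on the at most two pure intervals forming $J$, together with (4.11). Let $dS$ denote surface measure. The area formula now gives

$$P_\xi[\delta\le r]\le Kr\sum_A\ \sum_{A'\text{ neighbor of }A}\ \int_{F(A,A')\cap G}f\,dS+o(1). \tag{4.12}$$

*Step 4: the surface area.* We use a vector field that points into each cell. Related arguments bound the Gaussian perimeter of a convex set (Ball (1993), Nazarov (2003)). The identity below is Stein's formula with boundary terms (cf. Mikkelsen and Hansen (2018)).

Call the components of $A$ and of $A^c$ the *runs* of $A$. If the run containing $i$ begins at $j$, put $v_{A,i}=g(\omega([j,i]))$. Let $V_A(x)$ have coordinates $\pm v_{A,i}x_i$, with the plus sign on $A$ and the minus sign off $A$. With the same signs, $-\operatorname{div}(fV_A)/f$ evaluated at $X$ equals

$$T_A=\sum_i\pm v_{A,i}(Z_i^2-1+\xi_iZ_i).$$

The boundary of $\Omega_A$ lies in finitely many quadrics. Three distinct vertices of a cube are never collinear, so a triple tie imposes two independent affine constraints on $(x_1^2,\dots,x_n^2)$. Triple ties therefore form a set of dimension at most $n-2$. So do the points where $q$ and $\nabla q$ both vanish, since there $y_J=0$ and $\#J\ge2$. Near any other point of $F(A,A')$, this set is a smooth surface separating $\Omega_A$ from $\Omega_{A'}$. Applying the divergence theorem on each cell and summing gives

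$$\sum_{\{A,A'\}}\int_{F(A,A')}\frac{\sum_{i\in J}(v_{A,i}+v_{A',i})y_i^2}{|y_J|}\,f(y)\,dS(y)=ET_{\hat A}. \tag{4.13}$$

Each component of $J$ begins at an index where a run of $A$ or of $A'$ begins. Thus $v_{A,i}+v_{A',i}\ge g(\omega(J))$ for every $i\in J$. The fraction in (4.13) is always nonnegative. By (4.11), it is at least $1/2$ on each surface appearing in (4.12). Hence the double sum in (4.12) is at most $4E\max_AT_A$.

It remains to bound this expectation. Within one run, the indices with $\omega([j,i])\le2H$ contribute at most $2H$ to $\sum_i v_{A,i}^2(1+\xi_i^2)$. The other indices contribute

$$\sum_i\frac{1+\xi_i^2}{\omega([j,i])}\le1+\log\{(1+B)n\}.$$

There are at most $2m+1$ runs, so $\sum_iv_{A,i}^2(1+\xi_i^2)\le Km\log n$. Also $v_{A,i}\le1$. Apply (4.1), take a union bound over the at most $(n+1)^{2m}$ sets, and integrate the tail. This gives $E\max_AT_A\le Km\log n$ and proves (3.3).

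*Step 5: geometrical loss.* By (4.1) and a union bound, both $L(A)$ and $\hat L(A)$ differ from $n^{-1}(\#A+|\xi_{A^c}|^2)$ by $O_p\{(m\log n/n)^{1/2}\}$, uniformly in $A$. Consequently, $L(\hat A)$ and $\hat L(\hat A)$ equal $\rho_n(\xi)$ up to an error of that order, which is $O_p(\kappa_n)$. By (3.3), $n^{-1/2}\hat z=O_p(\kappa_n)$. Substitution in

$$GL(C_n^*,\xi)=L^{1/2}(\hat A)+n^{-1/2}d_{\hat A}(\hat z)$$

proves (3.4). ∎

PROOF OF THEOREM 3.2. If $\kappa_n\to0$, use $C_n^*$ and apply Proposition 3.1 and (3.4).

Conversely, suppose that $\kappa_n$ is bounded away from zero along a subsequence, and that $C_n$ satisfies (2.4) whenever $|\xi|^2\le Bn$.

If $m\ge n^{1/2}$ infinitely often, apply Theorem 2.2 with $D=(Bn)^{1/2}$. For those $n$, the probability that $GL(C_n,0)\ge B^{1/2}$ stays bounded away from zero, while $\rho_n(0)=0$.

Otherwise $n^{1/3}\le m\le n^{2/3}$ eventually along the subsequence. Take $\gamma=1/3$ and $r_n=B^{1/2}/5$, and pass to a further subsequence on which $r_n/\kappa_n$ converges. Since $|\xi_n|^2=o(n)$, all the means used in Theorem 2.1 eventually satisfy $|\xi|^2\le Bn$. By (2.5), the probability that $GL(C_n,\xi_n)\ge B^{1/2}/5$ stays bounded away from zero, while $\rho_n(\xi_n)\to0$.

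In both cases (3.5) fails. ∎
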